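\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\mca}{\mathcal{A}}
\newcommand{\mce}{\mathcal{E}}
\newcommand{\mci}{\mathcal{I}}
\newcommand{\mcr}{\mathcal{R}}
\newcommand{\mcs}{\mathcal{S}}
\newcommand{\mcv}{\mathcal{V}}
\newcommand{\mfi}{\mathfrak{I}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\TOP}{\overset{P}{\to}}
\newcommand{\TOD}{\overset{d}{\to}}
\newcommand{\ges}{\hat{\gamma}_n}
\newcommand{\aes}{\hat{\alpha}_n}
\newcommand{\ain}{\tilde{\alpha}_n}
\newcommand{\tN}{\tilde{N}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ur}{\underline{r}_n}

\title{A Short Proof of Asymptotic Normality for Gaussian Quasi-Likelihood Estimators of Nonsynchronously Observed L\'evy Processes}
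\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent
{\bf Abstract.}
Ogihara and Uehara recently proved that Gaussian quasi-likelihood estimators of the drift and scale of a nonsynchronously observed pure-jump L\'evy process are jointly asymptotically normal.
We give a short, self-contained proof of their theorem.
The inverse covariance matrix of the increments is a series of parameter-free contractions whose scalar coefficients are summable in $C^2$.
Hence a moment bound for a fixed matrix becomes, at no cost, a bound that is uniform in the parameter.
The only tools needed from stochastic analysis are the It\^o isometry, the product rule, and the characteristic function of a Poisson integral.
The argument also allows weaker moment, smoothness and sampling conditions.

\section{Introduction}

On a probability space $(\Omega,\mathcal F,P)$, consider the $\R^2$-valued process
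\[
X_t=X_0+A(\alpha_0)t+C(\gamma_0)J_t,\qquad t\geq 0.
\]
Here $J$ is a centered L\'evy process in $\R^2$ with L\'evy measure $\nu$ and no Gaussian part, the vector $A(\alpha)$ and the $2\times2$ matrix $C(\gamma)$ are known functions, and the unknown values $\alpha_0$ and $\gamma_0$ lie in bounded convex open sets $\Theta_\alpha\subset\R^{p_\alpha}$ and $\Theta_\gamma\subset\R^{p_\gamma}$.
Each of the components $X^1$ and $X^2$ is recorded on its own fine random grid in $[0,T_n]$, and $(\gamma_0,\alpha_0)$ is to be estimated as $T_n\to\infty$.

For diffusion processes, covariation estimators that accommodate two different grids go back to Malliavin and Mancino~\cite{mal-man02} and Hayashi and Yoshida~\cite{hay-yos05}.
A quasi-likelihood for such data was introduced by Ogihara and Yoshida~\cite{ogi-yos14} on a fixed interval, and Ogihara~\cite{ogi23} treated a growing interval.
For L\'evy driven models observed on a common grid, the Gaussian quasi-likelihood was analyzed by Masuda~\cite{mas13} and Masuda and Uehara~\cite{mas-ueh17}.
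Ogihara and Uehara~\cite[Theorem 2.1]{ogi-ueh26} joined these two lines of work and established asymptotic normality at the rate $\sqrt{T_n}$ for the model above.

Their proof, which is the only one we know, takes from the diffusion theory of \cite{ogi23} the analysis of the limiting contrast, the limits of the Hessians, and their nondegeneracy.
It uses a covering argument for uniformity in $\gamma$ and a general rate theorem for the initial drift estimator.
The estimated scale is removed from the drift score by a Taylor expansion whose order increases as the growth of $T_n$ slows.
The limit law of the score is then found by blocking, Kunita's inequality and a martingale central limit theorem.

In this paper, we prove the same theorem without any of these steps.
The main point is Lemma~\ref{series-lem}(iii): a moment bound for a linear function of a fixed matrix remains true, in the $C^2$ norm with respect to $\gamma$, when the normalized inverse covariance matrix is substituted.
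Its proof is the triangle inequality.
One application controls the random part of the scale contrast together with its derivatives.
A second shows that mere consistency of the scale estimator suffices for the drift step.
Moreover, one lower bound for a Frobenius norm gives both consistency and nondegeneracy for the scale, so that the limiting contrast is never computed.
Finally, given the grids, the leading part of the score is a Poisson integral of a nonrandom function, and its characteristic function is explicit.

Several ingredients come from earlier work, although we prove them here.
The Neumann series for the inverse covariance and the bound $\|G\|\leq1$ are from \cite{ogi-yos14,ogi23}.
The reduction of the score to a Poisson integral is from \cite{ogi-ueh26}, and the overlap inequality in Lemma~\ref{series-lem}(i) underlies Lemma 5.6 there.
Separating the parameter from the data by a series is a familiar device for stationary time series; compare Hannan~\cite{han73} and the coefficientwise bounds of Norlyk~\cite{nor26}.
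Bounding a Gaussian Kullback--Leibler divergence below by a Frobenius norm is standard in spatial statistics (see Bachoc~\cite{bac20}).
The characteristic function argument is classical, and Ould Haye and Philippe~\cite{oul-phi26} recently applied it conditionally on random sampling times.

Section~\ref{main-section} recalls the estimators and assumptions, and states the theorem and an extension.
All proofs are in Section~\ref{proofs-section}.

\section{Main results}\label{main-section}

The setting is that of \cite{ogi-ueh26}.
Let $T_n=nh_n$, where the positive numbers $h_n$ satisfy, for some integer $m\geq3$,
\begin{equation}\label{rate-eq}
h_n\to0,\qquad n^{1-1/m}h_n\to\infty,\qquad nh_n^2\to0.
\end{equation}
We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, $I$ for an identity matrix, and $x^{\otimes2}=xx^\top$.

For $l\in\{1,2\}$, the component $X^l$ is observed at random times $0=S_0^{n,l}<\dots<S^{n,l}_{M_l}\leq T_n$, where $M_l\geq1$ is random and depends on $n$.
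The collection $\Pi$ of all these times is independent of $J$.
Put $I_i^l=[S_{i-1}^{n,l},S_i^{n,l})$ and $M=M_1+M_2$.
List the intervals as $I_1,\dots,I_M$, those of $X^1$ first, and let $\psi(i)\in\{1,2\}$ be the component to which $I_i$ belongs.
The $i$-th entry of $\Delta X\in\R^M$ is the increment of $X^{\psi(i)}$ between the endpoints of $I_i$.
Its mean and covariance under the parameter $(\alpha,\gamma)$, given $\Pi$, are
\[
\Delta\mcv(\alpha)=\big(A^{\psi(i)}(\alpha)|I_i|\big)_{i},\qquad
S_n(\gamma)=\big([CC^\top(\gamma)]_{\psi(i)\psi(j)}|I_i\cap I_j|\big)_{i,j}.
\]
The estimators are measurable choices of
\begin{align*}
\ges&\in\mathop{\rm argmax}_{\gamma\in\bar\Theta_\gamma}\HH_n^1(\gamma),\qquad
\HH_n^1(\gamma)=-\frac12\Delta X^\top S_n^{-1}(\gamma)\Delta X-\frac12\log\det S_n(\gamma),\\
\ain&\in\mathop{\rm argmin}_{\alpha\in\bar\Theta_\alpha}\sum_{i=1}^M\frac{[\Delta X-\Delta\mcv(\alpha)]_i^2}{|I_i|},
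\end{align*}
and the one-step estimator
\[
\aes=\ain-\big(\partial_\alpha^2\HH_n^2(\ain)\big)^{-1}\partial_\alpha\HH_n^2(\ain),\qquad
\HH_n^2(\alpha)=-\frac12(\Delta X-\Delta\mcv(\alpha))^\top S_n^{-1}(\ges)(\Delta X-\Delta\mcv(\alpha)).
\]
When the Hessian is singular, $\aes$ may be defined arbitrarily.

Let $\ur=\min_i|I_i|$, and let $r_n$ be the largest of the numbers $|I_i|$ and $T_n-S^{n,l}_{M_l}$.
\begin{description}
\item[Assumption (A1).] $E[J_1]=0$, $E[J_1^{\otimes2}]=I$, and $E[|J_1|^q]<\infty$ for every $q>0$.
\item[Assumption (A2).] $A$ and $C$ have continuous derivatives up to order $m\vee4$ on $\bar\Theta_\alpha$ and $\bar\Theta_\gamma$, and $CC^\top\geq c_1I$ on $\bar\Theta_\gamma$ for some $c_1>0$.
\item[Assumption (A3).] $r_n\TOP0$, and $n^\delta T_n^{-1}(h_n/\ur)^4\TOP0$ for some $\delta>0$.
\end{description}

The next two conditions concern the overlaps of the grids.
Let $q_n$ be the largest integer below $T_n$, and put
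\[
G=\bigg(\frac{|I_i^1\cap I_j^2|}{|I_i^1|^{1/2}|I_j^2|^{1/2}}\bigg)_{i\leq M_1,\,j\leq M_2},\quad
\mfi_l=(|I_i^l|^{1/2})_{i=1}^{M_l},\quad
\mce^l_{(k)}=\diag\big((1_{\{k-1<S_i^{n,l}\leq k\}})_{i=1}^{M_l}\big).
\]
\begin{description}
\item[Assumption (A4).] There are constants $a_0^l>0$ and $a_p^1\geq0$ such that, for $l\in\{1,2\}$ and $p\geq1$, we have $h_n\tr\mce^l_{(q_n+1)}=O_p(1)$ and
\[
\max_{1\leq k\leq q_n}|h_n\tr\mce^l_{(k)}-a_0^l|\TOP0,\qquad
\max_{1\leq k\leq q_n}|h_n\tr(\mce^1_{(k)}(GG^\top)^p)-a_p^1|\TOP0.
\]
\item[Assumption (A5).] $|\mce^l_{(q_n+1)}\mfi_l|=O_p(1)$ for $l\in\{1,2\}$. For each $p\geq0$, the variables
\[
\mfi_1^\top\mce^1_{(k)}(GG^\top)^p\mfi_1,\qquad
\mfi_1^\top\mce^1_{(k)}(GG^\top)^pG\mfi_2,\qquad
\mfi_2^\top\mce^2_{(k)}(G^\top G)^p\mfi_2
\]
converge in probability, uniformly in $1\leq k\leq q_n$, to nonnegative constants $f_p^{1,1}$, $f_p^{1,2}$ and $f_p^{2,2}$, respectively.
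\end{description}
In \cite{ogi-ueh26}, (A4) and (A5) are required for a whole class of partitions of $[0,\infty)$.
We have recorded only the case of unit intervals, since no other is needed.

Let $\chi_{Cz}(t)=([C(\gamma_0)z]_{\psi(i)}1_{I_i}(t))_{i=1}^M$, and let $\mcs(t,z)$ be the column vector with the two blocks
\[
\mcs^\gamma=\Big(\frac{h_n}{2}\chi_{Cz}(t)^\top\partial_{\gamma_j}S_n^{-1}(\gamma_0)\chi_{Cz}(t)\Big)_{j=1}^{p_\gamma},\qquad
\mcs^\alpha=\Big(-\partial_{\alpha_j}\Delta\mcv(\alpha_0)^\top S_n^{-1}(\gamma_0)\chi_{Cz}(t)\Big)_{j=1}^{p_\alpha}.
\]
\begin{description}
\item[Assumption (A6).] $F_n:=T_n^{-1}\int_0^{T_n}\!\int\mcs(t,z)^{\otimes2}\nu(dz)dt\TOP\Gamma_1$ for a constant matrix $\Gamma_1$.
\item[Assumption (A7).] $a_1^1>0$, and for some $c_2,c_3>0$ and all $\gamma\in\Theta_\gamma$, $\alpha\in\Theta_\alpha$,
\[
\|CC^\top(\gamma)-CC^\top(\gamma_0)\|^2\geq c_2|\gamma-\gamma_0|^2,\qquad
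|A(\alpha)-A(\alpha_0)|^2\geq c_3|\alpha-\alpha_0|^2.
\]
\end{description}
By continuity, these inequalities extend to the closures of the parameter sets.

To describe the limit, put $V^l=[CC^\top]_{ll}$, $V^{1,2}=[CC^\top]_{12}$, $a(x)=\sum_{p\geq1}a_p^1x^{2p}$, and
\[
\rho=\frac{V^{1,2}}{\sqrt{V^1V^2}},\qquad \rho_0=\rho(\gamma_0),\qquad
B_l(\gamma)=\sqrt{\frac{V^l(\gamma_0)}{V^l(\gamma)}},\qquad
\phi_l(\alpha)=\frac{A^l(\alpha)-A^l(\alpha_0)}{\sqrt{V^l(\gamma_0)}}.
\]
With all derivatives taken at the true parameter, let $\Gamma_2=\diag(\mci_\gamma,\mci_\alpha)$, where
\begin{align*}
\mci_\gamma&=2\sum_{l=1}^2(a_0^l+a(\rho_0))(\partial_\gamma B_l)^{\otimes2}
+\frac{a'(\rho_0)}{\rho_0}(\partial_\gamma\rho)^{\otimes2}
-a(\rho_0)\Big(\frac{\partial_\gamma\rho}{\rho_0}-\partial_\gamma B_1-\partial_\gamma B_2\Big)^{\otimes2},\\
\mci_\alpha&=\sum_{p=0}^\infty\rho_0^{2p}\bigg\{\sum_{l=1}^2f_p^{l,l}(\partial_\alpha\phi_l)^{\otimes2}
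-\rho_0f_p^{1,2}\big(\partial_\alpha\phi_1\partial_\alpha\phi_2^\top+\partial_\alpha\phi_2\partial_\alpha\phi_1^\top\big)\bigg\}.
\end{align*}
Throughout, $a(x)/x$, $a(x)/x^2$ and $a'(x)/x$ are read as power series, which covers the case $\rho_0=0$.

\begin{theorem}[Ogihara and Uehara~\cite{ogi-ueh26}]\label{main-thm}
Under (A1)--(A7), the matrix $\Gamma_2$ is positive definite and
\[
\sqrt{T_n}\binom{\ges-\gamma_0}{\aes-\alpha_0}\TOD N(0,\Gamma_2^{-1}\Gamma_1\Gamma_2^{-1}).
\]
\end{theorem}

The integer $m$ plays no role in our proof, and changing one estimate gives the following extension.

\begin{proposition}\label{ext-prop}
Theorem~\ref{main-thm} remains true if (A1) is assumed only for $q\leq4$, (A2) only for derivatives up to order two, and \eqref{rate-eq} and (A3) are replaced by
\begin{equation}\label{weak-eq}
T_n\to\infty,\qquad nh_n^3\to0,\qquad T_n^{-1}(h_n/\ur)^2\TOP0.
\end{equation}
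Under the same conditions, $\aes$ may be replaced by any measurable maximizer of $\HH_n^2$ on $\bar\Theta_\alpha$.
\end{proposition}

\section{Proofs}\label{proofs-section}

Note that \eqref{rate-eq} and (A3) imply \eqref{weak-eq}.
In Sections~\ref{prep-subsection}--\ref{alpha-subsection}, we assume only the conditions of Proposition~\ref{ext-prop}.

\subsection{Preparation}\label{prep-subsection}

The following conventions are in force from now on.
\begin{itemize}
\item We write $T=T_n$ and $\kappa_n=h_n/\ur$, and take $n$ so large that $T>1$.
The constants implied by $\lesssim$ and $\gtrsim$ are positive, nonrandom, and independent of $n$, $\alpha$ and $\gamma$.
The norm $\|\cdot\|_{C^2}$ is the sum of the suprema over $\bar\Theta_\gamma$ of the norms of the partial derivatives of orders $0$, $1$ and $2$.
\item $E_\Pi$ is the conditional expectation given $\Pi$. By independence, it is computed with the grids held fixed.
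Since $P(|\zeta|>\eta)\leq E[1\wedge\eta^{-1}E_\Pi|\zeta|]$, an $O_p$ or $o_p$ bound for $E_\Pi|\zeta|$ is also one for $\zeta$.
\item $N$ is the jump measure of $J$, $\mu(dt,dz)=dt\,\nu(dz)$, and $\tN=N-\mu$.
Integrals against these measures are over $[0,T]\times\R^2$, and $\tN(f)=\int f\,d\tN$.
\end{itemize}
By (A1), $\int z^{\otimes2}\nu(dz)=I$, and $\int|z|^q\nu(dz)<\infty$ whenever $q\geq2$ and $E[|J_1|^q]<\infty$.
Besides It\^o's product rule, we use two textbook formulas (see \cite{app09}):
\begin{equation}\label{poisson-eq}
E[\tN(f)^2]=E\int f^2d\mu,\qquad
E[e^{\ii\tN(f)}]=\exp\int(e^{\ii f}-1-\ii f)\,d\mu.
\end{equation}
The first holds for predictable $f$ when its right-hand side is finite, and the second for nonrandom real $f\in L^2(\mu)$.

We now normalize the data.
Let $w=(|I_i|^{1/2})_{i=1}^M$ and $D=\diag(w)$, let $U_l$ be the projection of $\R^M$ onto the coordinates with $\psi(i)=l$, and put
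\[
Y=D^{-1}\Delta X,\quad g(t,z)=D^{-1}\chi_{Cz}(t),\quad Z=\tN(g),\quad
W=(U_1w,\,U_2w),\quad H=\begin{pmatrix}0&G\\G^\top&0\end{pmatrix}.
\]
Then $D^{-1}\Delta\mcv(\alpha)=WA(\alpha)$ and $W^\top W=\diag(S^{n,1}_{M_1},S^{n,2}_{M_2})\leq TI$.
Almost surely $J$ does not jump at an observation time, so $Y=WA(\alpha_0)+Z$.
The normalized covariance matrix is
\begin{equation}\label{K-eq}
K(\gamma):=D^{-1}S_n(\gamma)D^{-1}=V^1U_1+V^2U_2+V^{1,2}H=\Lambda(I+\rho H)\Lambda,\qquad
\Lambda=\sqrt{V^1}U_1+\sqrt{V^2}U_2.
\end{equation}
Write $K_0=K(\gamma_0)$.
Each $t$ lies in at most one interval of each component, and the definition of $g$ gives
\begin{equation}\label{g-eq}
\int gg^\top d\mu=K_0,\qquad |g(t,z)|^2\lesssim|z|^2/\ur,\qquad \sum_iw_i|g_i(t,z)|\lesssim|z|.
\end{equation}

\begin{lemma}\label{series-lem}
\begin{enumerate}
\item[(i)] $H^pw\leq w$ entrywise for every $p\geq0$, and $\|G\|=\|H\|\leq1$.
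\item[(ii)] $K(\gamma)$ is positive definite, and $\|K\|_{C^2}+\|K^{-1}\|_{C^2}\lesssim1$ with respect to the operator norm.
\item[(iii)] Let $L$ be a random linear map from the $M\times M$ matrices to $\R$ or $\R^2$, and let $\epsilon_n$ be $\Pi$-measurable.
If $E_\Pi|L(Q)|\leq\epsilon_n\|Q\|$ for every $\Pi$-measurable matrix $Q$, then
\[
E_\Pi\|L(K^{-1}(\cdot))\|_{C^2}\lesssim\epsilon_n.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The entries of $H$ are nonnegative, and the intervals of one component are disjoint. Hence
\[
[Hw]_i=w_i^{-1}\sum_{j:\psi(j)\neq\psi(i)}|I_i\cap I_j|\leq w_i,
\]
and iteration gives $H^pw\leq w$.
The same inequality says that the nonnegative matrix $D^{-1}HD$ has row sums at most one, so its eigenvalues have modulus at most one.
As $H$ is symmetric, (i) follows.

By (A2) and compactness, $|\rho|\leq\bar\rho$ on $\bar\Theta_\gamma$ for some $\bar\rho\in(0,1)$.
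Thus \eqref{K-eq} shows that $K$ is positive definite, that $\|K\|_{C^2}\lesssim1$, and that
\begin{equation}\label{series-eq}
K^{-1}(\gamma)=\sum_{p=0}^\infty\sum_{l,l'=1}^2c_{p,l,l'}(\gamma)\,U_lH^pU_{l'},\qquad
c_{p,l,l'}=\frac{(-\rho)^p}{\sqrt{V^lV^{l'}}}.
\end{equation}
The matrices $U_lH^pU_{l'}$ are free of $\gamma$ and have norm at most one, while $\|c_{p,l,l'}\|_{C^2}\lesssim(p+1)^2\bar\rho^{\,p}$ is summable.
This proves (ii). It also proves (iii), because
\[
E_\Pi\|L(K^{-1}(\cdot))\|_{C^2}\leq\sum_{p,l,l'}\|c_{p,l,l'}\|_{C^2}\,E_\Pi|L(U_lH^pU_{l'})|\lesssim\epsilon_n.\qedhere
\]
\end{proof}

We shall apply (iii) to the two linear maps $Q\mapsto W^\top QZ$ and $\ell(Q)=Y^\top QY-\tr(QK_0)$.

\begin{lemma}\label{moment-lem}
For every $\Pi$-measurable $M\times M$ matrix $Q$,
\begin{align}
E_\Pi|W^\top QZ|&\lesssim\sqrt T\,\|Q\|,\label{lin-eq}\\
E_\Pi|\tN(g^\top Qg)|&\lesssim\frac{n}{\sqrt T}\,\kappa_n\|Q\|,\label{diag-eq}\\
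E_\Pi|\ell(Q)-\tN(g^\top Qg)|&\lesssim(\sqrt M+T)\|Q\|.\label{quad-eq}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{poisson-eq} and \eqref{g-eq}, $E_\Pi|W^\top QZ|^2=\tr(W^\top QK_0Q^\top W)\lesssim T\|Q\|^2$ and $E_\Pi[\tN(g^\top Qg)^2]\lesssim T\ur^{-2}\|Q\|^2$.
These give \eqref{lin-eq} and \eqref{diag-eq}.

The left-hand side of \eqref{quad-eq} depends only on the symmetric part of $Q$, so let $Q$ be symmetric.
By \eqref{lin-eq} and $\|W\|^2\leq T$, we have $E_\Pi|Y^\top QY-Z^\top QZ|\lesssim T\|Q\|$.
The product rule for the martingale $Z_t=\tN(g1_{[0,t]})$ yields
\[
Z^\top QZ=2\tN(Z_{-}^\top Qg)+\int g^\top Qg\,dN
=2\tN(Z_{-}^\top Qg)+\tN(g^\top Qg)+\tr(QK_0).
\]
Since $E_\Pi[Z_{t-}^{\otimes2}]\leq K_0$, the isometry gives
\[
E_\Pi[\tN(Z_-^\top Qg)^2]\leq\int g^\top QK_0Qg\,d\mu=\tr(QK_0QK_0)\lesssim M\|Q\|^2.\qedhere
\]
\end{proof}

The last lemma involves the grids only, and it identifies $\Gamma_2$.
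Let $A'(\alpha)$ be the $2\times p_\alpha$ Jacobian matrix of $A$, let $A_0'=A'(\alpha_0)$, and define the symmetric matrices
\[
\mci_{\gamma,n}=\frac1{2n}\Big(\tr\big(K_0^{-1}\partial_{\gamma_j}K(\gamma_0)K_0^{-1}\partial_{\gamma_k}K(\gamma_0)\big)\Big)_{j,k},\qquad
\mci_{\alpha,n}=\frac1T(WA_0')^\top K_0^{-1}WA_0'.
\]

\begin{lemma}\label{info-lem}
\begin{enumerate}
\item[(i)] $M=O_p(n)$, and there are events $\mca_n$ with $P(\mca_n)\to1$ on which
\begin{equation}\label{sep-eq}
\|K(\gamma)-K_0\|_F^2\gtrsim n|\gamma-\gamma_0|^2\quad(\gamma\in\bar\Theta_\gamma),\qquad
|Wx|^2\geq\frac T2|x|^2\quad(x\in\R^2).
\end{equation}
\item[(ii)] $\mci_{\gamma,n}\TOP\mci_\gamma$ and $\mci_{\alpha,n}\TOP\mci_\alpha$, and both limits are positive definite.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\sum_{k=1}^{q_n+1}\mce^l_{(k)}=I$ and $q_n/T\to1$.
Sum the variables in (A4) and (A5) over $k\leq q_n+1$ and divide by $T$.
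Because $\|G\|\leq1$ and $|\mfi_l|\leq\sqrt T$, the term $k=q_n+1$ contributes $O_p(T^{-1})$ in (A4) and $O_p(T^{-1/2})$ in (A5).
Now $H^{2p}=\diag((GG^\top)^p,(G^\top G)^p)$, while $H^{2p+1}$ has zero diagonal blocks and upper right block $(GG^\top)^pG$.
Therefore $\tr(U_lH^{2p+1})=0$ and
\begin{gather}
\frac{M_l}{n}\TOP a_0^l,\qquad \frac1n\tr(U_lH^{2p})=\frac1n\tr((GG^\top)^p)\TOP a_p^1\quad(p\geq1),\label{trace-eq}\\
\frac1TW^\top H^{2p}W\TOP\begin{pmatrix}f_p^{1,1}&0\\0&f_p^{2,2}\end{pmatrix},\qquad
\frac1TW^\top H^{2p+1}W\TOP\begin{pmatrix}0&f_p^{1,2}\\f_p^{1,2}&0\end{pmatrix}\quad(p\geq0).\label{form-eq}
\end{gather}
The left-hand sides are bounded, uniformly in $p$, by $M/n=O_p(1)$ in \eqref{trace-eq} and by one in \eqref{form-eq}.
These limits may thus be taken term by term in any series with absolutely summable coefficients.

(i) Let $\mca_n$ be the event that $\tr(GG^\top)\geq a_1^1n/2$ and $S^{n,l}_{M_l}\geq T/2$ for both $l$.
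By (A4), both components are observed in $(q_n-1,q_n]$ with probability tending to one.
Together with \eqref{trace-eq} and $a_1^1>0$, this gives $P(\mca_n)\to1$.
The second inequality in \eqref{sep-eq} is immediate.
For the first, put $\Sigma=CC^\top(\gamma)-CC^\top(\gamma_0)$.
Since $\|G\|\leq1$ implies $\tr(GG^\top)\leq M_1\wedge M_2$, we obtain from \eqref{K-eq} and (A7) that
\[
\|K(\gamma)-K_0\|_F^2=M_1\Sigma_{11}^2+M_2\Sigma_{22}^2+2\tr(GG^\top)\Sigma_{12}^2
\geq\tr(GG^\top)\,c_2|\gamma-\gamma_0|^2.
\]

(ii) All functions of the parameter are now evaluated at the true value. Put $R=I+\rho_0H$.
For $v\in\R^{p_\alpha}$, we have $\Lambda^{-1}WA_0'v=Wx$ with $x_l=v^\top\partial_\alpha\phi_l$. Hence \eqref{form-eq} gives
\[
v^\top\mci_{\alpha,n}v=\frac1Tx^\top W^\top R^{-1}Wx
=\sum_{p=0}^\infty(-\rho_0)^p\frac{x^\top W^\top H^pWx}{T}\TOP v^\top\mci_\alpha v.
\]
Next, let a dot denote the derivative in a direction $u\in\R^{p_\gamma}$, and put $b_l=\dot B_l$ and $\beta=b_1U_1+b_2U_2$.
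Then $\dot\Lambda=-\beta\Lambda$, so that $\dot K=\Lambda(\dot\rho H-\beta R-R\beta)\Lambda$.
Using $RH=HR$ and $\beta R\beta=\beta^2+\rho_0b_1b_2H$, we find
\begin{align*}
n\,u^\top\mci_{\gamma,n}u&=\frac12\tr\big((\dot\rho R^{-1}H-R^{-1}\beta R-\beta)^2\big)\\
&=\frac{\dot\rho^2}{2}\tr(R^{-2}H^2)-2\dot\rho\tr(\beta R^{-1}H)+\tr(\beta^2(I+R^{-1}))+\rho_0b_1b_2\tr(R^{-1}H).
\end{align*}
Write $\bar a=a(\rho_0)$.
Inserting $R^{-1}=\sum_p(-\rho_0H)^p$ and $R^{-2}=\sum_p(p+1)(-\rho_0H)^p$, we get from \eqref{trace-eq}
\[
\frac{\tr(U_lR^{-1})}{n}\TOP a_0^l+\bar a,\qquad
\frac{\tr(U_lR^{-1}H)}{n}\TOP-\frac{\bar a}{\rho_0},\qquad
\frac{\tr(U_lR^{-2}H^2)}{n}\TOP\frac{a'(\rho_0)}{\rho_0}-\frac{\bar a}{\rho_0^2}.
\]
Consequently,
\[
u^\top\mci_{\gamma,n}u\TOP
\Big(\frac{a'(\rho_0)}{\rho_0}-\frac{\bar a}{\rho_0^2}\Big)\dot\rho^2+\frac{2\bar a}{\rho_0}\dot\rho(b_1+b_2)
+\sum_{l=1}^2(2a_0^l+\bar a)b_l^2-2\bar ab_1b_2=u^\top\mci_\gamma u.
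\]
Finally, take $\gamma=\gamma_0+su$ in \eqref{sep-eq} and $\alpha=\alpha_0+sv$ in (A7), divide by $s^2$, and let $s\to0$.
On $\mca_n$, this gives
\[
u^\top\mci_{\gamma,n}u=\frac{\|K_0^{-1/2}\dot KK_0^{-1/2}\|_F^2}{2n}\geq\frac{\|\dot K\|_F^2}{2n\|K_0\|^2}\gtrsim|u|^2,\qquad
v^\top\mci_{\alpha,n}v\geq\frac{|A_0'v|^2}{2\|K_0\|}\gtrsim|v|^2.
\]
The limits inherit these bounds.
\end{proof}

\subsection{Asymptotic behavior of $\ges$}

Let $\zeta_n=-T^{-1/2}\tN(\mcs)$, with blocks $\zeta_n^\gamma$ and $\zeta_n^\alpha$.
Since $E_\Pi|\zeta_n|^2=\tr F_n$, (A6) shows that $\zeta_n=O_p(1)$.
In the normalized notation,
\begin{equation}\label{S-eq}
\mcs^\gamma=\Big(\frac{h_n}{2}g^\top\partial_{\gamma_j}K^{-1}(\gamma_0)g\Big)_j,\qquad
\mcs^\alpha=-(A_0')^\top W^\top K_0^{-1}g.
\end{equation}

\begin{proposition}\label{gamma-prop}
$\sqrt T(\ges-\gamma_0)=\mci_\gamma^{-1}\zeta_n^\gamma+o_p(1)$.
\end{proposition}

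\begin{proof}
Put $\mcr(\gamma)=\ell(K^{-1}(\gamma))$.
By \eqref{weak-eq} and $M=O_p(n)$,
\[
\frac{\kappa_n}{\sqrt T}\TOP0,\qquad \frac{\sqrt T}{n}(\sqrt M+T)=\sqrt{h_nM/n}+\sqrt{nh_n^3}\TOP0.
\]
Apply Lemma~\ref{series-lem}(iii) to $\ell$, using the sum of \eqref{diag-eq} and \eqref{quad-eq}, and then apply \eqref{quad-eq} to $Q=\partial_{\gamma_j}K^{-1}(\gamma_0)$.
The results are
\begin{equation}\label{R-eq}
\|\mcr\|_{C^2}=o_p(n),\qquad -\frac{\sqrt T}{2n}\partial_\gamma\mcr(\gamma_0)=\zeta_n^\gamma+o_p(1).
\end{equation}
With $K=K(\gamma)$, the definition of $\HH_n^1$ gives the identity
\begin{equation}\label{KL-eq}
2\{\HH_n^1(\gamma_0)-\HH_n^1(\gamma)\}=\mcr(\gamma)-\mcr(\gamma_0)+\big\{\tr(K^{-1}K_0)-M-\log\det(K^{-1}K_0)\big\}.
\end{equation}
The eigenvalues $\lambda_i$ of $K^{-1/2}K_0K^{-1/2}$ satisfy $0<\lambda_i\lesssim1$.
By \eqref{sep-eq}, the last term in braces is therefore, on $\mca_n$,
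\[
\sum_i(\lambda_i-1-\log\lambda_i)\gtrsim\sum_i(\lambda_i-1)^2=\|K^{-1/2}(K_0-K)K^{-1/2}\|_F^2\gtrsim n|\gamma-\gamma_0|^2.
\]
The left-hand side of \eqref{KL-eq} is nonpositive at $\ges$.
Thus $|\ges-\gamma_0|^2\lesssim\|\mcr\|_{C^2}/n$ on $\mca_n$, and $\ges\TOP\gamma_0$.

In particular, with probability tending to one, $\ges$ is an interior point and the derivative of \eqref{KL-eq} vanishes there.
Since $\partial_{\gamma_j}\log\det K=-\tr((\partial_{\gamma_j}K^{-1})K)$, this means that
\[
\partial_{\gamma_j}\mcr(\ges)=\tr\big(\partial_{\gamma_j}K^{-1}(\ges)\,(K(\ges)-K_0)\big),\qquad 1\leq j\leq p_\gamma.
\]
By \eqref{R-eq}, the left-hand side is $\partial_{\gamma_j}\mcr(\gamma_0)+o_p(n)|\ges-\gamma_0|$.
By Lemma~\ref{series-lem}(ii) and $\partial K^{-1}=-K^{-1}(\partial K)K^{-1}$, the right-hand side is $-2n[\mci_{\gamma,n}(\ges-\gamma_0)]_j+O(M|\ges-\gamma_0|^2)$.
Hence Lemma~\ref{info-lem} yields
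\[
(\mci_\gamma+o_p(1))(\ges-\gamma_0)=-\frac1{2n}\partial_\gamma\mcr(\gamma_0),
\]
and the second part of \eqref{R-eq} finishes the proof.
\end{proof}

\subsection{Asymptotic behavior of $\ain$ and $\aes$}\label{alpha-subsection}

Put $\bar A(\alpha)=A(\alpha)-A(\alpha_0)$, so that $D^{-1}(\Delta X-\Delta\mcv(\alpha))=Z-W\bar A(\alpha)$.

\begin{proposition}\label{alpha-prop}
$\sqrt T(\aes-\alpha_0)=\mci_\alpha^{-1}\zeta_n^\alpha+o_p(1)$.
\end{proposition}

\begin{proof}
By the definition of $\ain$, we have $|Z-W\bar A(\ain)|^2\leq|Z|^2$, that is, $|W\bar A(\ain)|^2\leq2\bar A(\ain)^\top W^\top Z$.
On $\mca_n$, it follows that $|\bar A(\ain)|\leq4|W^\top Z|/T$.
Then \eqref{lin-eq} and (A7) give
\[
v_n:=\sqrt T(\ain-\alpha_0)=O_p(1).
\]

Let $\xi(\gamma)=T^{-1/2}W^\top K^{-1}(\gamma)Z$ and $\Psi(\gamma)=T^{-1}W^\top K^{-1}(\gamma)W$. Then
\begin{equation}\label{H2-eq}
\HH_n^2(\alpha)-\HH_n^2(\alpha_0)=\sqrt T\,\bar A(\alpha)^\top\xi(\ges)-\frac T2\bar A(\alpha)^\top\Psi(\ges)\bar A(\alpha).
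\end{equation}
Lemma~\ref{series-lem} and \eqref{lin-eq} give $\|\xi\|_{C^2}=O_p(1)$ and $\|\Psi\|_{C^2}\lesssim1$.
As $\ges$ is consistent, the mean value theorem yields
\[
\xi(\ges)=\xi(\gamma_0)+o_p(1),\qquad \Psi(\ges)=\Psi(\gamma_0)+o_p(1).
\]
Thus $y_n:=\xi(\ges)-\sqrt T\,\Psi(\ges)\bar A(\ain)$ equals $\xi(\gamma_0)-\Psi(\gamma_0)A_0'v_n+o_p(1)$, and in particular it is $O_p(1)$.
Moreover, $(A_0')^\top\xi(\gamma_0)=\zeta_n^\alpha$ by \eqref{S-eq}, and $(A_0')^\top\Psi(\gamma_0)A_0'=\mci_{\alpha,n}\TOP\mci_\alpha$.
Differentiating \eqref{H2-eq}, we obtain
\begin{align*}
T^{-1/2}\partial_\alpha\HH_n^2(\ain)&=A'(\ain)^\top y_n=\zeta_n^\alpha-\mci_\alpha v_n+o_p(1),\\
-T^{-1}\partial_\alpha^2\HH_n^2(\ain)&=A'(\ain)^\top\Psi(\ges)A'(\ain)-T^{-1/2}\sum_{l=1}^2[y_n]_l\,\partial_\alpha^2A^l(\ain)=\mci_\alpha+o_p(1).
\end{align*}
The Hessian is therefore invertible with probability tending to one, and
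\[
\sqrt T(\aes-\alpha_0)=v_n+\mci_\alpha^{-1}(\zeta_n^\alpha-\mci_\alpha v_n)+o_p(1)=\mci_\alpha^{-1}\zeta_n^\alpha+o_p(1).\qedhere
\]
\end{proof}

\subsection{Asymptotic normality}

\noindent
{\bf Proof of Theorem~\ref{main-thm}.}
In view of Lemma~\ref{info-lem} and Propositions~\ref{gamma-prop} and~\ref{alpha-prop}, only the convergence $\zeta_n\TOD N(0,\Gamma_1)$ is left.
Lemma~\ref{series-lem}(i) and \eqref{g-eq} give, uniformly in $p$,
\[
|w^\top U_lH^pU_{l'}g|\leq\sum_i[H^pw]_i|g_i|\leq\sum_iw_i|g_i|\lesssim|z|.
\]
Summing \eqref{series-eq}, we get $|W^\top K_0^{-1}g|\lesssim|z|$.
Hence, by \eqref{S-eq} and \eqref{g-eq},
\begin{equation}\label{envelope-eq}
|\mcs(t,z)|\lesssim\kappa_n|z|^2+|z|.
\end{equation}
Fix $u\in\R^{p_\gamma+p_\alpha}$ and put $f=-T^{-1/2}u^\top\mcs$.
Then $u^\top\zeta_n=\tN(f)$ and $\int f^2d\mu=u^\top F_nu$.
Since $f$ is nonrandom given $\Pi$, \eqref{poisson-eq} shows that
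\[
E_\Pi[e^{\ii u^\top\zeta_n}]=\exp\Big(-\frac12u^\top F_nu+e_n\Big),\qquad
e_n=\int\Big(e^{\ii f}-1-\ii f+\frac{f^2}{2}\Big)d\mu.
\]
By the Cauchy--Schwarz inequality, \eqref{envelope-eq}, (A1), (A3) and (A6),
\begin{equation}\label{error-eq}
|e_n|^2\leq\Big(\int|f|^3d\mu\Big)^2\leq u^\top F_nu\int f^4d\mu\lesssim u^\top F_nu\,|u|^4\,\frac{1+\kappa_n^4}{T}\TOP0.
\end{equation}
Thus $E_\Pi[e^{\ii u^\top\zeta_n}]\TOP\exp(-u^\top\Gamma_1u/2)$.
These variables are bounded by one, so their expectations have the same limit, and L\'evy's continuity theorem completes the proof.
\qed

\subsection{Proof of Proposition~\ref{ext-prop}}

The stronger assumptions were used only in \eqref{error-eq}, so we need another proof that $e_n\TOP0$.
For each $t$, the function $f(t,\cdot)$ lies in the span of $z_1,z_2,z_1^2,z_1z_2,z_2^2$ in $L^2(\nu)$.
Choose an orthonormal basis $(\pi_j)$ of this fixed space, and put $\bar\pi=(\sum_j\pi_j^2)^{1/2}\in L^2(\nu)$ and $\sigma(t)=\|f(t,\cdot)\|_{L^2(\nu)}$.
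The Cauchy--Schwarz inequality gives $|f(t,z)|\leq\sigma(t)\bar\pi(z)$ for $\nu$-almost every $z$.
Also, $\int_0^T\sigma(t)^2dt=u^\top F_nu$, and \eqref{envelope-eq} and \eqref{weak-eq} give
\[
\eta_n:=\sup_t\sigma(t)\lesssim|u|(1+\kappa_n)/\sqrt T\TOP0.
\]
From $|e^{\ii x}-1-\ii x+x^2/2|\leq x^2(1\wedge|x|)$ and dominated convergence, we conclude that
\[
|e_n|\leq u^\top F_nu\int\bar\pi^2\,(1\wedge\eta_n\bar\pi)\,d\nu\TOP0.
\]

Now let $\check\alpha_n$ maximize $\HH_n^2$ on $\bar\Theta_\alpha$.
The right-hand side of \eqref{H2-eq} is nonnegative at $\check\alpha_n$, and $x^\top\Psi(\ges)x\gtrsim|x|^2$ on $\mca_n$.
Hence $\sqrt T|\bar A(\check\alpha_n)|\lesssim|\xi(\ges)|$ on $\mca_n$, and $\sqrt T(\check\alpha_n-\alpha_0)=O_p(1)$ by (A7).
This rate is the only property of $\ain$ used after the first paragraph of the proof of Proposition~\ref{alpha-prop}, so that proposition also holds for the one-step estimator started at $\check\alpha_n$.
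With probability tending to one, $\check\alpha_n$ is an interior point, $\partial_\alpha\HH_n^2(\check\alpha_n)=0$, and this one-step estimator is $\check\alpha_n$ itself.
\qed

\end{document}
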